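# Sharp thresholds for the decomposition of pursuit evasion games between large random teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the target of a differential game is a union of sub-targets, the lower envelope of the values of the sub-games bounds the value from above. For two teams of players, this envelope is the outcome of the best fixed assignment of pursuers to evaders. We determine when it is asymptotically exact in the following minimum time game with simple motion and point capture. There are $m$ pursuers of speed $v>1$ and $m-s=m^{1-o(1)}$ evaders of speed $1$. Each pursuer takes at most one evader, and all players start at independent uniform points of a flat torus. In dimension two, the ratio of the value to the envelope tends to $1$ in probability if and only if $s=o(m)$. In higher dimensions it does so if and only if $s+1=m^{o(1)}$. In those dimensions, for fixed $s$, we also solve the game exactly with probability tending to one. For equal teams the value is then a max-min of one-on-one capture times.

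## I. Introduction

The theory of pursuit founded by Isaacs [1] and developed by Krasovskii and Subbotin [2] describes the value of a game by a Hamilton-Jacobi-Isaacs (HJI) equation, whose dimension grows with the number of players. The players cannot in general be treated separately. Pshenichnyi [3] showed that a surrounding group catches an evader that none of its members could catch alone.

Festa and Vinter [4] proposed to split the target into sub-targets and to take the lower envelope of the resulting values. They proved that the envelope is the value under a restricted convexity condition on the Hamiltonian. In [5] they gave a condition that is also necessary when the sub-game values are smooth, and an example in which the decomposition fails. For reach-avoid games with one evader and a convex target, Zhao and Ji [6] have recently obtained an exact decomposition into small coalitions.

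With many evaders, the usual method is to solve small games and combine them by a matching [7], or by a bottleneck assignment when the cost is time [8]. The exact solutions in [9] and [10] assume that the pursuers keep their initial assignment. This leaves open how much is lost by that commitment when the teams are large, which is when a decomposition is most needed.

We answer this question for minimum time point capture, with simple motion, a common speed in each team, and at most one capture per pursuer. Theorem 3.1 is deterministic. It says that the envelope is nearly the value if the assignment distance is small compared with the torus and both teams have nearly the same uniform density at a still smaller scale. Theorem 4.1 gives, for uniformly random positions on a torus, the sharp number of spare pursuers at which the envelope stops being asymptotically exact. Theorem 4.2 computes the value in dimension $n\ge3$, exactly for a fixed surplus and to first order for a small polynomial one. The positive planar result also holds in the unbounded plane (Theorem 5.1). For larger surpluses we prove a constant factor gap but do not identify the factor.

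The order of the random assignment distance is due to Leighton and Shor [11] and to Shor and Yukich [12]. Our estimates on static matchings are auxiliary. They draw on the use of Hall's theorem in [11], the separation of small and large clusters in random geometric graphs [13], and the Poisson equation method of [14], [15]. The pursuit strategies use the parallel pursuit of [3], auxiliary moving points like the guides of [2], and a delayed assignment, an idea applied to non-manoeuvring targets in [16].

## II. The team game and its lower envelope

There are $m$ pursuers and $k=m-s\le m$ evaders on the torus $\mathbb T=\mathbb R^n/L\mathbb Z^n$, $n\ge2$. They use measurable controls:
$$p_i'=a_i,\quad |a_i|\le v,\qquad e_j'=b_j,\quad |b_j|\le1,\qquad v>1 .$$
We scale so that $L^n=m$ and put $\theta=k/m$. The letters $P$ and $E$ denote the initial positions of the teams, and also their counting measures.

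We write $|X|$ for volume, $\#X$ for cardinality, $B(x,r)$ for an open ball, $\Lambda(r)$ for its volume, and $X^r$ for the open $r$-neighbourhood of $X$. Integrals without a stated measure are Lebesgue integrals. The positive constants $c,C$ depend only on $n$ unless stated otherwise.

Each injection $\sigma$ of evaders into pursuers defines a sub-target, and the target is their union:
$$\mathcal T_\sigma=\{p_{\sigma(j)}=e_j\text{ for all }j\},\qquad \mathcal T=\bigcup_\sigma\mathcal T_\sigma .$$
The value $u$ is the infimum, over non-anticipative strategies of the pursuers, of the supremum over evader controls of the hitting time of $\mathcal T$. Replacing $\mathcal T$ by $\mathcal T_\sigma$ defines $u_\sigma$. The lower envelope is $\bar u=\min_\sigma u_\sigma$. The associated HJI equation,
$$v\sum_i|D_{p_i}u|-\sum_j|D_{e_j}u|=1,$$
has a nonconvex Hamiltonian and $n(m+k)$ variables. We shall work directly with strategies.

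A pursuer can *chase* any point moving with velocity $b$, $|b|\le1$, by adding to $b$ a vector of length $v-1$ along the line of sight. From distance $d$ it arrives in time $d/(v-1)$, and it can then stay with the point. Put
$$w=W(P,E)=\min_\sigma\max_j|p_{\sigma(j)}-e_j| .$$
Chasing, and radial flight from the assigned pursuer, give
$$u\le\bar u=\frac{w}{v-1}\qquad\text{whenever }\frac{vw}{v-1}\le \frac L2. \tag{1}$$

For a continuous function $f$, let $f_t(x)=\max_{|y-x|\le t}f(y)$.

**Lemma 2.1.** *Each of the following conditions implies $u\ge T$.*

*(a) There are points $Z=(z_j)$ with $|z_j-e_j|\le T$ and $W(P,Z)\ge vT$.*

*(b) There is a continuous $f\ge0$ with $\int f_T\,dE>\int f_{vT}\,dP$.*

*(c) We have $vT\le L/2$, and there are $s+1$ pursuers, more than $2vT$ apart, with no evader at distance less than $(v-1)T$.*

*Proof.* (a) Evader $j$ runs to $z_j$ and waits. If $\mathcal T_\sigma$ is reached at a time $t<T$, then $|p_{\sigma(j)}(0)-z_j|\le vt+T-t<vT$ for all $j$, a contradiction.

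(b) Choose $z_j$ with $|z_j-e_j|\le T$ and $f(z_j)=f_T(e_j)$. If $W(P,Z)\le vT$, then $\sum_j f(z_j)\le\int f_{vT}\,dP$. So (a) applies.

(c) Move every evader within $vT$ of one of these pursuers radially out to distance $vT$. Only $k-1$ other pursuers remain, so (a) applies. ∎

**Lemma 2.2.** *Let $0<h\le T/n$. Form $E'$ by replacing some evaders $e$ by the $2n$ "ghosts" $e+h\xi$, where $\xi$ runs over the signed coordinate unit vectors. If $\#E'\le m$ and $W(P,E')\le(v-1)T$, then $u\le T$.*

*Proof.* We move the ghosts by parallel pursuit [3]. If the evader has velocity $b$, ghost $\xi$ takes the unit velocity $b-\lambda_\xi\xi$, where
$$\lambda_\xi=b\cdot\xi+\sqrt{1-|b|^2+(b\cdot\xi)^2}\ge0 .$$
Its offset from the evader stays parallel to $\xi$ and shrinks at rate $\lambda_\xi$. Since $\sum_\xi\lambda_\xi\ge2$, some ghost meets the evader by time $nh$. From then on the ghosts copy $b$. The pursuers chase the points of $E'$ matched to them. ∎

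**Example 1.** Place one evader midway between two pursuers, at a small distance $d$ from each. Then $\bar u=d/(v-1)$. Under parallel pursuit the two closing rates add up to at least $2\sqrt{v^2-1}$. Together with flight along the bisector, this gives $u=d/\sqrt{v^2-1}$. So commitment can cost a constant factor.

## III. A decomposition theorem for evenly spread teams

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $\delta=\delta(n,v,\varepsilon)>0$ with the following property. Suppose that $0<w\le\delta L$. Suppose also that $\mathbb T$ is partitioned into equal cubes $Q$ of side at most $\delta w$, each containing between $(1-\delta)|Q|$ and $(1+\delta)|Q|$ members of each team. Then*
$$(1-\varepsilon)\bar u\le u\le\bar u .$$

**Remark 3.2.** The number $\delta$ does not depend on the number of players. The proof smooths the set that obstructs a better assignment. The evaders can then retreat across its boundary together, and the pursuers gain almost nothing by exchanging them.

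A subset $A$ of one team is *$r$-deficient* if $A^r$ contains fewer than $\#A$ members of the other team. By Hall's theorem, $W(P,E)\ge r$ if and only if some set of evaders is $r$-deficient.

An *interface at scale $r$* is a $(1/r)$-Lipschitz function $g:\mathbb T\to[0,1]$ such that $\Gamma=\{0<g<1\}$ is nonempty and contained in $\{g=1/2\}^r$. Take a maximal $r$-separated subset of $\{g=1/2\}$, with $M$ points. The balls of radius $2r$ about these points cover $\Gamma$, and those of radius $r/4$ are disjoint. Hence, for $K\ge1$,
$$cMr^n\le|\{\tfrac14<g<\tfrac34\}|\le|\Gamma|\le|\Gamma^{Kr}|\le CK^nMr^n. \tag{2}$$
We say that the interface

- *obstructs* $(P,E)$ if $E\{g=1\}>P\{g>0\}$;
- is *$D$-thick* if $|\Gamma\cap B(x,Dr)|\ge(D/8)\Lambda(r/2)$ for all $x\in\Gamma$;
- is *$(K,\eta)$-balanced* if every $(K/r)$-Lipschitz function $f$ with $|f|\le1$ that vanishes off $\Gamma^{Kr}$ satisfies
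$$\Big|\int f\,dP-\int f\Big|+\Big|\int f\,dE-\int f\Big|\le\eta|\Gamma| .$$

A *grid of mesh $t$* is a partition into equal cubes with side in $[t/2,t]$. For a family $\mathcal Q$ of grid cubes, put
$$\operatorname{disc}\mathcal Q=\frac{\sum_{Q\in\mathcal Q}\big(\big|P(Q)-|Q|\big|+\big|E(Q)-\theta|Q|\big|\big)}{\sum_{Q\in\mathcal Q}|Q|}.$$
Suppose the side is at most $\delta r$, with $\delta\le n^{-1/2}$, and let $\mathcal Q$ consist of the cubes meeting $\Gamma^{Kr}$. Replacing $f$ by a constant on each cube and using (2), we see that $g$ is $(K,\eta)$-balanced with
$$\eta=CK^{n+1}(\operatorname{disc}\mathcal Q+\delta+1-\theta). \tag{3}$$

**Lemma 3.3.** *Let $P,E$ be any finite teams with $\#E\le\#P$ and $W(P,E)\ge r>0$. Then some interface at scale $r$ obstructs $(P,E)$. It can be chosen $D$-thick if $8\le D\le L/(4r)$ and neither team has an $r$-deficient subset of diameter at most $Dr$.*

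*Proof.* Call a set *linked* if any two of its points are joined by a chain in the set with steps shorter than $2r$. Let $A$ be a minimal deficient set of evaders. It is linked, because parts at distance at least $2r$ have disjoint $r$-neighbourhoods.

Split the closed set $F_0=\mathbb T\setminus A^r$ into its maximal linked subsets, called clusters. For the first assertion take $F=F_0$. For the second, let $F$ be the union of the clusters of diameter greater than $Dr$.

If $F_1$ is an omitted cluster, then $E(F_1^r)\ge P(F_1)$ by hypothesis. The sets $F_1^r$ are disjoint from each other, from $A$ and from $F^r$. Also $A$ misses $F^r$. Therefore
$$E(\mathbb T\setminus F^r)\ge\#A+P(F_0\setminus F)>P(\mathbb T\setminus F).$$
In particular $F\ne\emptyset$, and $g=\min\{1,\operatorname{dist}(\cdot,F)/r\}$ satisfies the obstruction inequality. It equals $1$ on $A$ and $0$ on $F$, so $\Gamma\neq\emptyset$.

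Let $x\in\Gamma$. Then $x\notin F_0$, since otherwise $x$ would belong to a cluster of $F$. So $B(x,r)$ meets both $A$ and $F$, and hence meets $\{g=1/2\}$. Thus $g$ is an interface.

In the second case, both $A$ and $F$ contain chains that start in $B(x,r)$ and leave $B(x,Dr/2)$. Both chains meet every shell
$$\{y:4jr\le|y-x|\le(4j+2)r\},\qquad 0\le j\le D/8 .$$
The shells are connected because $n\ge2$, so each contains a point where $g=1/2$. The balls of radius $r/2$ about these points are disjoint and lie in $\Gamma\cap B(x,Dr)$. ∎

For $0<\zeta\le1/4$, define $g_+,g_0,g_-$ by composing $g$ with the ramps that rise linearly from $0$ to $1$ on $[0,\zeta]$, $[\zeta,1-\zeta]$ and $[1-\zeta,1]$ respectively. With $V=|\{\zeta<g<1-\zeta\}|$ we have
$$\int(g_+-g_-)\ge V\ge c|\Gamma|,\qquad \int|\nabla g_0|\le\frac{V}{(1-2\zeta)r}. \tag{4}$$
If $g$ obstructs $(P,E)$, then
$$\int g_-\,dE>\int g_+\,dP. \tag{5}$$
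Fix a smooth radial probability density $\phi$ supported in the unit ball, and put $\phi_\ell=\ell^{-n}\phi(\cdot/\ell)$.

**Lemma 3.4.** *For every $\varepsilon\in(0,1)$ there are $K,\eta$, depending on $n,v,\varepsilon$, with the following property. If a $(K,\eta)$-balanced interface at scale $r\le L/(4K)$ obstructs $(P,E)$, then condition (b) of Lemma 2.1 holds for $T=(1-\varepsilon)r/(v-1)$.*

*Proof.* Take $\zeta=\varepsilon/8$ and $f=g_0*\phi_\ell$, where $\ell\ge vT$ is a multiple of $r$ to be chosen. For $t\le vT$, Taylor's formula gives
$$\big|f_t(x)-f(x)-t|\nabla f(x)|\big|\le Ct^2\ell^{-n-1}\int_{B(x,2\ell)}|\nabla g_0| .$$
Integrate this and use (4). If $\ell/r$ is large enough in terms of $n,v,\varepsilon$, then
$$\int(f_{vT}-f_T)\le\Big((v-1)T+\frac{C(vT)^2}{\ell}\Big)\int|\nabla g_0|\le\Big(1-\frac\varepsilon2\Big)V .$$
By (4) again,
$$\int(f_T-g_-)-\int(f_{vT}-g_+)\ge c\varepsilon|\Gamma| .$$

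Both integrands are bounded by $1$ in absolute value and are $(2+8/\varepsilon)/r$-Lipschitz. They vanish off $\Gamma^{3\ell}$, because $g$ is identically $0$ or identically $1$ on any ball that misses $\Gamma$. For $K$ large and $\eta<c\varepsilon$, balance therefore gives
$$\int(f_T-g_-)\,dE>\int(f_{vT}-g_+)\,dP .$$
Adding (5) completes the proof. ∎

*Proof of Theorem 3.1.* Lemma 3.3 gives an obstructing interface at scale $w$. We have $1-\theta\le\delta$, and every family of cubes has discrepancy at most $3\delta$. For small $\delta$, (3) allows us to apply Lemma 3.4. The result follows from Lemma 2.1(b) and (1). ∎

## IV. Large random teams

From now on the initial positions are independent and uniform, $n$ and $v$ are fixed, and $m\to\infty$, possibly along a subsequence. We write *whp* for "with probability tending to one". Define $R$ by
$$\Lambda(R)=\log m .$$

**Theorem 4.1.** *Assume that $\log k/\log m\to1$. Then $u/\bar u\to1$ in probability if and only if*
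$$s=o(m)\quad(n=2),\qquad\qquad s+1=m^{o(1)}\quad(n\ge3).$$
*Moreover, let $\beta>0$, and suppose that $s\ge\beta m$ if $n=2$, or $s\ge m^\beta$ if $n\ge3$. Then whp $u\le(1-c)\bar u$, where $c=c(n,v,\beta)>0$.*

**Theorem 4.2.** *Let $n\ge3$.*

*(a) Let $s$ be fixed, and let $d^*$ be the $(s+1)$-th largest of the numbers $d_i=\min_j|p_i-e_j|$. Then whp*
$$u=\frac{d^*}{v-1}.$$

*(b) There is $\beta_0=\beta_0(n,v)>0$ such that, if $s+1=m^{\beta+o(1)}$ with $0\le\beta<\beta_0$, then in probability*
$$\frac{(v-1)\bar u}{R}\to1,\qquad \frac u{\bar u}\to(1-\beta)^{1/n}.$$

**Remark 4.3.** For equal teams, (a) is the exact decomposition
$$u=\max_i\min_j\frac{|p_i-e_j|}{v-1}.$$
This formula is not symmetric in the two teams. A remote pursuer delays the end of the game, because all evaders can run from it. A remote evader can be surrounded.

By [11], [12], two samples of $m$ uniform points in a cube of volume $m$ can whp be matched within distance $O((\log m)^{3/4})$ if $n=2$, and $O((\log m)^{1/n})$ if $n\ge3$. We use only the consequence that whp $w\le\log m$. In particular, (1) applies.

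For $N$ independent uniform points $x_i$ and a bounded function $f$,
$$\mathbb E\exp\sum_i f(x_i)\le\exp\Big(\frac Nm\int(e^f-1)\Big). \tag{6}$$
Let $X$ and $Y$ count members of different teams in given sets, with means $a$ and $b$. For $q\ge0$ and $z\ge1$, (6) gives
$$\Pr(Y\le X+q)\le z^q\exp\big(a(z-1)-b(1-1/z)\big). \tag{7}$$
Using $z\le e^{z-1}$ and optimizing, we obtain
$$\Pr(Y\le X+q)\le\exp\big(-(\sqrt b-\sqrt{a+q})^2\big)\qquad\text{if }a+q\le b. \tag{8}$$
We also use the fact that two balls of radius $r$ with centres $tr$ apart cover a volume of at least $(1+c\min\{t,1\})\Lambda(r)$.

**Lemma 4.4.** *Fix $\varepsilon,\eta\in(0,1)$ and $D\ge1$. The constants $\gamma,\varepsilon',\eta_0$ below do not depend on $D$.*

*(i) Let $\theta\to1$ and $(1+\varepsilon)R\le r\le\log m$. With probability $1-O(m^{-c(n,\varepsilon)})$, uniformly in $r$, neither team has an $r$-deficient subset of diameter at most $Dr$.*

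*(ii) Suppose that $n\ge3$ and $\theta\to1$, or that $n=2$ and $\theta\le1-\beta$ for a fixed $\beta>0$. There is $\gamma=\gamma(\varepsilon)>0$, depending also on $n$ and in the planar case on $\beta$, such that whp every set $X$ with $\varepsilon R\le\operatorname{diam}X\le DR$ satisfies*
$$P(X^{(1-\gamma)R})\ge E(X)+\gamma\log m .$$
*For $n\ge3$ the same holds with the teams exchanged.*

*(iii) There is $\varepsilon'>0$ such that whp every closed ball of radius $\varepsilon'R$ contains at most $\eta\log m$ players.*

*(iv) Let $\theta\to1$ and $\rho=m^{1/(2n)}$. Call $x$ a void for a team if $B(x,(1-\eta_0)R)$ contains at most $\eta_0\log m$ of its members. For a suitable $\eta_0=\eta_0(n)>0$, whp any two voids within distance $3\rho$ are voids for the same team and are less than $2R$ apart.*

*Proof.* (i) Use grid cubes of diameter comparable to, and at most, $\delta r$, where $(1-\delta)(1+\varepsilon)>1$. Let $S$ be the union of the cubes meeting a set $A$ of diameter at most $Dr$, and put $S'=S^{(1-\delta)r}\subset A^r$. There are $O(m)$ possible sets $S$. Since $n\ge2$, the Brunn–Minkowski inequality implies
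$$\sqrt{|S'|}-\sqrt{|S|}\ge\sqrt{\Lambda((1-\delta)r)} .$$
If $A$ is deficient, its team has more members in $S$ than the other team has in $S'$. The volumes are $O(r^n)$ and $\theta\to1$, so (8) bounds the probability of this by $m^{-1-c(n,\varepsilon)}$.

(ii) Define $S$ from $X$ in the same way, with cubes of diameter at most $\gamma R$. Put $r'=(1-2\gamma)R$ and $S'=S^{r'}$. Let $\theta_0=1$ if $n\ge3$, and $\theta_0=1-\beta$ if $n=2$. Brunn–Minkowski and the two-ball estimate give $\sqrt{|S'|}-\sqrt{\theta_0|S|}\ge\chi\sqrt{\Lambda(r')}$, where
$$\chi=\inf_{a\ge0}\Big[\max\big\{(1+a^{1/n})^{n/2},\sqrt{1+c\varepsilon}\big\}-\sqrt{\theta_0a}\Big].$$
In both cases the bracket is continuous, exceeds $1$ everywhere, and tends to infinity. Hence $\chi>1$. Choose $\gamma$ so that $(1-2\gamma)^{n/2}\chi-\sqrt\gamma>1$. Then apply (8) with $q=\gamma\log m$ to the $O(m)$ sets $S$.

(iii) It suffices to test $O(m)$ balls of radius $2\varepsilon'R$. By (6), a count with mean $a<q$ reaches $q$ with probability at most $(ea/q)^q$. For $q=\eta\log m$ and small $\varepsilon'$, this is at most $m^{-2}$.

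(iv) Each of the two balls contains a ball of radius $(1-2\eta_0)R$ centred on a fixed net. There are $O(m^{3/2})$ relevant pairs of net points. In the excluded cases, either the teams differ or the balls are disjoint. By (8) with $a=0$, each pair has probability at most $m^{-7/4}$ when $\eta_0$ is small. ∎

A player is *$r$-isolated* if no opponent is at distance less than $r$.

**Lemma 4.5.** *Let $R/2\le r\le R$ and $\Lambda=\Lambda(r)$.*

*(i) Suppose a team has $(1-o(1))m$ opponents, and the expected number $\lambda$ of its $r$-isolated members tends to infinity. For any fixed $K$, whp it has at least $\lambda/2$ such members that are more than $KR$ apart.*

*(ii) Let $n\ge3$ and $s\le m^{1/4}$. There is $\varepsilon_0(n)>0$ such that the expected number of players lying in an $r$-deficient set with at least two elements and diameter at most $\varepsilon_0R$ is $O(me^{-\Lambda}\Lambda^{2-n})$.*

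*Proof.* (i) We may assume $K\ge2$. The expected number of ordered pairs of isolated members more than $KR$ apart is at most $\lambda^2$. For closer pairs it is at most
$$\lambda\int_{|y|\le KR}e^{-c\Lambda\min\{1,|y|/r\}}\,dy=O(\lambda\Lambda^{1-n})=o(\lambda).$$
Apply Chebyshev's inequality to the number of isolated members and Markov's inequality to the number of close pairs.

(ii) Let $x$ belong to such a set, let $y$ be its point farthest from $x$, and write $|x-y|=tr$. Let $X$ count the other teammates within $tr$ of $x$, and let $Y$ count the opponents in $B(x,r)\cup B(y,r)$. Deficiency gives $Y\le X+1$. Given $x$ and $y$, the means satisfy $a\le\Lambda t^n$ and $(1+ct)\Lambda-1\le b\le2\Lambda$.

Take $z=\min\{\Lambda,t^{-n/2}\}$ in (7). Since $n\ge3$ and $t\le2\varepsilon_0$ is small, the probability is at most
$$C\Lambda\exp(-\Lambda-c\Lambda t+3\Lambda t^{n/2})\le C\Lambda e^{-\Lambda-c\Lambda t/2}.$$
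Integrating against $mn\Lambda t^{n-1}\,dt$ gives the claim. ∎

If $\log k/\log m\to1$, part (i) applied to the evaders shows that, for every $\varepsilon>0$,
$$w\ge(1-\varepsilon)R\quad\text{whp}. \tag{9}$$

**Lemma 4.6.** *Each of the following holds with probability $1-O(m^{-2})$, uniformly for $R/2\le r\le\log m$.*

*(i) Given $\delta,\eta\in(0,1)$, there is $\kappa>0$ such that, for any fixed $D$ and a given grid of mesh $\delta r$, every family of $N\ge1$ cubes covered by at most $\kappa N$ balls of radius $Dr$ has discrepancy at most $\eta$.*

*(ii) If $\theta\to1$, then given $K,\eta$ there is $D\ge8$ such that every $D$-thick interface at scale $r$ is $(K,\eta)$-balanced.*

*Proof.* (i) Choose the cubes containing the centres of the balls, then the family, then a sign for each of its cubes. There are at most $m^{\kappa N}C_1^N$ choices, with $C_1$ independent of $m$ and $r$. For either team, (6) shows that the signed sum of the centred counts exceeds $\eta N|Q|/2$ with probability at most $\exp(-\eta^2N|Q|/16)$. Since $|Q|\ge c\delta^n\log m$, this is at most $m^{-4\kappa N}$ for a suitable $\kappa$. Now sum over $N\ge1/\kappa$.

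(ii) By (3), it suffices to bound the discrepancy of the $N$ cubes meeting $\Gamma^{Kr}$, for a small fixed $\delta$. By thickness, a maximal $2Dr$-separated subset of $\Gamma$ has at most $C|\Gamma|/(Dr^n)\le CN/D$ points. If $D\ge K+1$, the balls of radius $3Dr$ about these points cover the cubes. Take $D\ge C/\kappa$ and apply (i). ∎

The next lemma says that for $n\ge3$ only small sets can prevent a matching, even after the teams have been modified.

**Lemma 4.7.** *Let $n\ge3$, $\theta\to1$ and $R/2\le r\le2R$. There are $D,\eta_1>0$, depending only on $n$, such that whp $W(P',E')<r$ for all teams $P',E'$ with the following properties:*

- *$\#E'\le\#P'$;*
- *they arise from $P,E$ by at most $m^{1/4}$ insertions and deletions, at most $\eta_1\log m$ of them in any ball of radius $\rho=m^{1/(2n)}$;*
- *neither has an $r$-deficient subset of diameter at most $Dr$.*

*Proof.* Let $G$ be the Green function of the torus, so that $-\Delta G=\delta_0-1/m$ and $|\nabla G(y)|\le C|y|^{1-n}$. By scaling, $C$ does not depend on $L$. For a Lipschitz function $\psi$ and a finite signed measure $\mu$,
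$$\int\psi\,d\mu=\frac{\mu(\mathbb T)}m\int\psi+\int\nabla\psi\cdot(\nabla G*\mu). \tag{10}$$

Fix a small $\eta>0$ and put $\Phi=\nabla G*\phi_\ell*(P-E)$. The kernel $\nabla G*\phi_\ell$ has mean zero and is bounded by $C(\ell+|y|)^{1-n}$. Its squared $L^2$ norm is therefore at most $C\ell^{2-n}$. By (6),
$$\Pr\big(|\Phi(x)|>\eta r/2\big)\le C\exp(-c\eta^2r^2\ell^{n-2})\qquad(\ell\ge r).$$
Take $\ell/r$ to be a large constant. The field $\Phi$ is $Cm$-Lipschitz, so a union bound over a net of spacing $1/m$ shows that whp $|\Phi|\le\eta r$ everywhere. Choose $D$ from Lemma 4.6(ii), with $K=\max\{8,2\ell/r\}$.

Suppose that $W(P',E')\ge r$. Lemma 3.3 gives a $D$-thick interface obstructing $(P',E')$. It is $(K,\eta)$-balanced with respect to the original teams. Take $\zeta=1/4$ and put $\nu=(P'-P)-(E'-E)$.

By (2), $\Gamma$ is covered by at most $C|\Gamma|/r^n$ balls of radius $2r$. Each contains at most $C\eta_1r^n$ changes. Balance and (4) then give
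$$\int(g_+-g_-)\,dP'\ge(c-\eta-C\eta_1)|\Gamma| . \tag{11}$$
On each of these balls, the integral of $|\nabla G*\nu|$ is at most
$$Cr\eta_1\log m+Cr^nm^{1/4}\rho^{1-n}\le(C\eta_1+o(1))r^{n+1}.$$

Apply (10) to $g_-$ and $\mu=\phi_\ell*(P-E)+\nu$, whose total mass is nonnegative. Since $|\nabla g_-|\le(4/r)\mathbf 1_\Gamma$ almost everywhere,
$$\int g_-\,d(P'-E')=\int(g_--g_-*\phi_\ell)\,d(P-E)+\int g_-\,d\mu\ \ge\ -(5\eta+C\eta_1+o(1))|\Gamma| .$$
Here the first term on the right was bounded by balance. Adding (11) gives $\int g_+\,dP'>\int g_-\,dE'$ when $\eta$ and $\eta_1$ are small. This contradicts (5) for $(P',E')$. ∎

## V. Strategies and proofs of the thresholds

### A. The plane with $s=o(m)$

Fix a small $\varepsilon>0$, and put $T=(1-\varepsilon)R/(v-1)$ and $a=\pi T^2$. We first find a point at which the evaders can gather and outnumber the pursuers.

Sample Poisson numbers of points with means $k-m^{2/3}$ and $m+m^{2/3}$. This gives independent Poisson processes $E^-,P^+$ of intensity $1+o(1)$, with $E^-\subset E$ and $P\subset P^+$ whp. For $j=\lfloor va\rfloor$, Stirling's formula gives
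$$\Pr\big(E^-(B(x,T))=j+1,\ P^+(B(x,vT))=j\big)=e^{-(v-1)^2a+o(a)}=m^{-(1-\varepsilon)^2+o(1)} .$$
There are $m^{1-o(1)}$ disjoint discs of radius $vT$, so whp this event occurs in one of them. Sending the evaders in $B(x,T)$ to $x$, we get from Lemma 2.1(a)
$$(v-1)u\ge(1-\varepsilon)R. \tag{12}$$

Take $K,\eta$ from Lemma 3.4 and $D$ from Lemma 4.6(ii). Whp the conclusions of Lemmas 4.4(i) and 4.6(ii) hold at all the radii $(1+\varepsilon)^iR\le\log m$, $i\ge1$.

If $w\ge(1+\varepsilon)R$, let $r$ be the largest of these radii not exceeding $w$. Lemma 3.3 gives a $D$-thick obstructing interface, which is balanced. Lemmas 3.4 and 2.1(b) then give $(v-1)u\ge(1-\varepsilon)r$. If $w<(1+\varepsilon)R$, we use (12). In both cases
$$u\ge\frac{1-\varepsilon}{1+\varepsilon}\,\bar u .$$
This proves sufficiency in Theorem 4.1 for $n=2$. ∎

**Theorem 5.1.** *Let the players start at independent uniform points of a square and move freely in $\mathbb R^2$. If $s=o(m)$, then $u/\bar u\to1$ in probability.*

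*Proof.* Give the square area $m$. Formula (1), Lemma 2.1 and (12) remain valid.

Lemma 4.4(i) also holds in the square. For sets near a side, reflect before applying Brunn–Minkowski. This halves the exponent, and there are only $O(m^{1/2})$ such sets. Near a corner the exponent is divided by four, and there are $O(1)$ sets.

Now reflect the teams and the grids to obtain four copies on a torus of side $2L$. Folding does not increase distances, so the four copies of a deficient set together form a deficient set. At the radii used above, no small set on the torus is deficient, because its part in each copy has enough opponents in that copy. A family of $N$ cubes folds onto at least $N/4$ cubes, each counted at most four times. So Lemma 4.6 holds after changing constants.

When $w\ge(1+\varepsilon)R$, the preceding argument therefore gives a periodic $f$ satisfying condition (b) of Lemma 2.1 for the union of the four copies. That inequality is a sum over the copies, so it holds for one of them. This copy is congruent to the original configuration, and we conclude as before. ∎

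### B. Using the spare pursuers

We treat two cases together:

- $n=2$ and $s\ge\beta m$;
- $n\ge3$ and $s=m^{\beta+o(1)}$, with $0<\beta<1/5$.

Conditions below that involve $\eta_0,\eta_1,\varepsilon_0$ apply only when $n\ge3$. All statements about the configuration hold whp.

*Constants.* By Lemma 4.4(iii), choose $\varepsilon_1<\min\{1,1/(2n(v-1))\}$ so that closed balls of radius $\varepsilon_1R$ contain at most $\frac12\eta_0\log m$ players. Put $\gamma_1=\gamma(\varepsilon_1)$. Choose $\eta>0$ with
$$(2n+2)\eta\le\min\{\gamma_1,\eta_0,\eta_1\},$$
and with $\eta\le\beta/2000$ if $n=2$. Choose $\varepsilon\le\varepsilon_0$ so that closed balls of radius $2\varepsilon R$ contain at most $\eta\log m$ players. Finally, let
$$\gamma_2=\min\{\tfrac12,\gamma_1,\gamma(\varepsilon),\eta_0\},\qquad(1-\gamma_2)R\le r\le R .$$
For $n\ge3$, the number $\gamma_2$ depends only on $n$ and $v$.

*Modified teams.* Call a player *poor* if it belongs to an $r$-deficient set of diameter at most $\varepsilon R$. For $n=2$ we apply this term to evaders only. A poor player has fewer than $\eta\log m$ opponents at distance less than $r$.

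Two such deficient sets in the same team either intersect or have a deficient union. By Lemma 4.4(ii), two poor teammates within any fixed multiple of $R$ are therefore within $2\varepsilon R$ of each other. So poor teammates form groups of at most $\eta\log m$ members, farther apart than any fixed multiple of $R$. For $n\ge3$, every poor player is a void for the other team. By Lemma 4.4(iv), distinct groups, of either team, are then more than $3\rho$ apart.

Form $P'$ by deleting the poor pursuers. Form $E'$ by replacing each poor evader by its ghosts, with $h=\varepsilon_1R$.

*Small sets.* For any fixed $D$, no subset $A$ of $P'$ or $E'$ of diameter at most $Dr$ is $r$-deficient. There are two cases to check.

First suppose that $A$ contains a ghost of an evader $e$. No pursuer near $A$ has been deleted, and $X=A\cup\{e\}$ has diameter at least $\varepsilon_1R$. The set $A$ contains at most $2n\eta\log m$ ghosts, so
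$$P'(A^r)\ge P(X^r)-\eta\log m\ge E(X)+(\gamma_1-\eta)\log m\ge\#A .$$

Otherwise $A$ consists of original players that are not poor. It was not deficient originally, by the definition of poor players and Lemma 4.4(ii). We may assume that it has lost an opponent, so $n\ge3$. It has lost at most $\eta\log m$ opponents. If $\operatorname{diam}A\ge\varepsilon_1R$, it had $\gamma_1\log m$ to spare. If not, then $\#A\le\frac12\eta_0\log m$. By Lemma 4.4(iv), each member of $A$ had more than $\eta_0\log m$ opponents within $r$, because a poor opponent is nearby. In both situations enough opponents remain.

*Conclusion for $n=2$.* Take $r=(1-\gamma_2)R$. Let $\kappa$ be given by Lemma 4.6(i) for mesh $r/2$ and discrepancy $\beta/2$, and take $D\ge\max\{8,8/\kappa\}$.

A minimal deficient set $A\subset E'$ would be linked, with diameter greater than $Dr$. Let $S$ be the union of the $N$ cubes meeting it. By the shell argument of Lemma 3.3, a maximal $2Dr$-separated subset of $A$ has at most $8N/D$ points. The balls of radius $3Dr$ about these points cover $S$. Hence $P(S)-E(S)\ge\beta|S|/2$.

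Each cube has area at least $(\log m)/(64\pi)$ and contains at most $4\eta\log m$ ghosts. So $S$ contains fewer than $\beta|S|/2$ ghosts. Since $S\subset A^r$, we get $P(A^r)\ge E'(S)\ge\#A$, a contradiction.

Thus $E'$ can be matched into $P$ within distance $r$. Lemma 2.2 gives $(v-1)u\le(1-\gamma_2)R$. Together with (9), this proves the planar gap in Theorem 4.1.

*Conclusion for $n\ge3$.* Put $\beta_0=\min\{1/5,\,1-(1-\gamma_2)^n\}$. Let $0<\beta'<\beta<\beta_0$ and $r=(1-\beta')^{1/n}R$. The expected number of $r$-isolated players is $O(m^{\beta'})$. By Lemma 4.5(ii), so is the expected number of poor players. Hence whp fewer than $s$ changes were made, and $\#E'\le\#P'$. Lemmas 4.7 and 2.2 give
$$(v-1)u\le(1-\beta')^{1/n}R. \tag{13}$$

Now let $s+1=m^{\beta+o(1)}$ with $0\le\beta<\beta_0$, and take $\beta''$ slightly larger than $\beta$. Lemma 4.5(i) provides $s+1$ well separated pursuers that are $(1-\beta'')^{1/n}R$-isolated. Lemma 2.1(c) gives
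$$(v-1)u\ge(1-\beta'')^{1/n}R. \tag{14}$$
Lemmas 4.4(i) and 4.7, applied to the unmodified teams, combine with (9) to give $w/R\to1$ in probability. Theorem 4.2(b) follows from (13) and (14), with (1) replacing (13) when $\beta=0$.

The case $\beta=0$ is sufficiency in Theorem 4.1 for $n\ge3$. If instead $s\ge m^\beta$, decrease $\beta$ below $\beta_0$ and add independent uniform evaders until the surplus is $\lceil m^\beta\rceil$. This cannot decrease the value. So (13) holds for the original game, and (9) gives the gap.

In every dimension, necessity follows from the gap by passing to a subsequence. Theorem 4.1 is proved. ∎

### C. The exact value for a fixed surplus

We prove Theorem 4.2(a). There may now be no spare pursuer to assign to a ghost. The pursuers will instead delay their assignment for a short time.

Put $\omega=\log\log\log m$ and $\tau=R\omega/\log m$. For fixed $a$,
$$\Lambda(R+a\tau)=\log m+na\omega+o(1).$$
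By Lemma 4.5(i), whp $d^*\ge R-\tau$. By a union bound, whp every player has an opponent within $2R$.

Fix a unit vector $\xi$. Let $\mathcal C_\pm$ be the cones of vectors whose direction is within $1/4$ of $\pm\xi$, and let $\alpha$ be the fraction of a ball that each occupies. The set
$$B(0,R-\tau)\cup\big(\mathcal C_\pm\cap B(0,R+\tau/\alpha)\big)$$
has volume $\log m+n\alpha\omega+o(1)$. So whp every $(R-\tau)$-isolated evader $e$ has a pursuer within $R+\tau/\alpha$ in each cone $e+\mathcal C_\pm$. Choose one in each cone, and call them the *helpers* of $e$.

Set
$$t_0=2(1+1/\alpha)\tau,\qquad r=R-\tau-2vt_0,$$
and take $D$ from Lemma 4.7. We have $me^{-\Lambda(r)}=(\log\log m)^{O(1)}$. Markov's inequality and Lemmas 4.5(ii), 4.4(ii) and 4.4(iv) show that whp:

1. The only $r$-deficient sets of diameter at most $(D+3)R$ are single $r$-isolated players.
2. There are at most $\log m$ such players, and they are more than $3\rho$ apart.

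Put $T=d^*/(v-1)$. There are $s+1$ pursuers with $d_i\ge d^*$, and all are $r$-isolated. Property 2 and Lemma 2.1(c) give $u\ge T$.

For the reverse inequality, the pursuers play as follows on $[0,t_0]$.

- The pursuers with $d_i>d^*$, at most $s$ in number, are set aside.
- Each $r$-isolated player whose nearest opponent is within $d^*$ is paired with that opponent. The pursuer of the pair starts chasing at once, and arrives by time $T$.
- Each remaining $r$-isolated evader has two helpers. They run at full speed towards its initial position.
- All other pursuers wait.

By property 2 these instructions do not conflict.

Consider an evader with helpers. Let $\xi_\pm$ be the unit vectors from its initial position to them, so that $|\xi_++\xi_-|\le1/2$. Its displacement $y$ at time $t_0$ satisfies $y\cdot\xi_\pm\ge-t_0/4$ for at least one sign. For large $m$, the corresponding helper is then at distance at most
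$$R+\frac\tau\alpha-vt_0+\frac{t_0}4+O\Big(\frac{t_0^2}R\Big)\le R-\tau-(v-1)t_0\le(v-1)(T-t_0).$$
Pair this helper with the evader. By chasing from time $t_0$, it arrives by time $T$.

Let $P',E'$ be the initial positions of the players that are neither paired nor set aside. Then $\#E'\le\#P'$, and the deletions satisfy the bounds of Lemma 4.7.

Let $A$ be a nonempty subset of $P'$ or $E'$ of diameter at most $Dr$. By property 1 it was not deficient originally. A deleted opponent in $A^r$ is not $r$-isolated, so it is the partner of an $r$-isolated teammate $x$ of $A$. By property 2 there is at most one such opponent. The set $A\cup\{x\}$ has diameter at most $(D+3)R$, so by property 1 it was not deficient either. Since $x$ has no opponent at distance less than $r$, the set $A^r$ originally contained at least $\#A+1$ opponents. Hence $A$ is still not deficient.

Lemma 4.7 now gives a matching of $E'$ into $P'$ with initial distances below $r$, whichever helpers were selected. At time $t_0$ these distances are below
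$$r+(v+1)t_0=R-\tau-(v-1)t_0\le(v-1)(T-t_0).$$
Chasing along this matching completes the capture by time $T$. The strategy is non-anticipative, so $u=T$. ∎
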